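# The Price of Binding: Optimal Bipolar Encodings for the Hyperdimensional Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperdimensional transform of Dewulf, Stock and De Baets stores a function as its inner products with $D$ random functions. Its basic encoding is bipolar with a triangular kernel, and several variables are combined by binding. We determine how much dimensionality any other bipolar encoding can save, for periodic functions of $d$ variables with bounded second derivatives, at equal small bias and equal variance. Among encodings with a non-negative kernel, which include all encodings with a length scale, nothing can be saved when $d=1$. For general $d$, the largest possible saving is a factor $(\pi^2/6)^{d/2}\exp(-\Theta(d^{1/3}))$. If negative similarities are allowed, it is $(\pi^2/3)^{d/2+o(d)}$. The lower bounds assume neither stationarity nor a constant normalization function. The matching encodings are thresholded random waves, with frequencies drawn from an explicit density.

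**Keywords:** integral transforms, hyperdimensional computing, binding, positive definite functions, lower bounds

## 1 Introduction

### 1.1 The hyperdimensional transform

The hyperdimensional transform [1] projects a function on $D$ independent samples of a normalized stochastic process. Transforming back gives two errors. One is a smoothing error, of order $l^2$ for the periodic encoding with length scale $l$ in [1]. The other is random noise, which decreases with $D$ but increases as $l$ shrinks. The dimensionality needed for a given accuracy therefore depends on the process.

The running example of [1] is a process with values in $\{-1,1\}$ and a triangular covariance. Several variables are encoded by multiplying independent encodings of the coordinates, which is called binding. The same choices are used for regression and density estimation in [2]. We ask how far they are from the best bipolar encoding.

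We show that bias $\varepsilon$ and variance $\eta^2$ require a dimensionality
$$D\approx\eta^{-2}\Big(\frac{d}{a\,\varepsilon}\Big)^{d/2},$$
and we determine $a$ for three classes of encodings.

| Bipolar encodings | $a$ | Remaining factor as $\varepsilon\to0$ |
|---|---|---|
| products of univariate non-negative encodings | $12$ | $1+o(1)$ |
| all encodings with a non-negative kernel | $2\pi^2$ | $e^{\Theta(d^{1/3})}$ |
| all encodings | $4\pi^2$ | $e^{o(d)}$ |

The encoding of [1] attains the first line. An encoding with a length scale attains the second.

### 1.2 Extremal kernels

Frady et al. [3] compared Cartesian and hexagonal kernels for multivariate hyperdimensional representations, and Yu et al. [4] showed that binary vectors cannot realize every similarity matrix. Neither work determines the optimal trade-off between bias and noise. Our univariate result rests on Matheron's triangle inequality for two-valued processes (see [5]).

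In several variables, the problem leads to the least second moment of a non-negative positive definite density of given height. Koh and Jhe [6] recently computed this quantity on the line. It is related to Laue's uncertainty problem [7].

The closest work in high dimension is OpenAI's determination of the Cohn–Elkies exponent and of the sign uncertainty radius $(1+o(1))\sqrt d/\pi$ [8, Chapter 1]. That radius is the source of our leading constants. We take two ideas from [8]. The first is to apply the maximum principle to a Mellin transform in a strip. The second is to multiply the Mellin transform of a Gaussian by a symmetric factor and analyse the result at a saddle point. Edwin [9] uses an outer function in a related problem, and Zubrilina [10] obtains positivity by averaging over dilations. Both devices also occur below.

Our contributions are the optimality theorems for encodings and, on the Fourier side, matching bounds of order $d^{1/3}$ for the second term of the moment problem. The proofs use no result from [8–10].

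### 1.3 Further outline

Section 2 defines the cost of an encoding, and Section 3 treats product encodings. Section 4 proves the general lower bounds. Section 5 constructs matching encodings and states the main result, Theorem 5. Section 6 compares the optimal kernels with those of the fuzzy transform.

## 2 Bipolar encodings and their cost

In this section, we make the two errors precise. Throughout, $X=\mathbb R^d/\mathbb Z^d$ carries the Lebesgue measure and is identified with $[-\frac12,\frac12)^d$. We write $\hat k(\xi)=\int k(x)e^{-2\pi i x\cdot\xi}\,dx$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Definition 1.** A *bipolar encoding* consists of a jointly measurable process $\Phi$ on $X$ with values in $\{-1,1\}$ and a measurable function $n>0$, bounded away from zero, such that the kernel
$$\kappa(x,x')=\frac{\mathbf E[\Phi(x)\Phi(x')]}{n(x)n(x')}$$
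satisfies $\int_X\kappa(x,x')\,dx'=1$ for all $x$.

- It is *non-negative* if $\kappa\ge0$.
- It has *length scale* $l$ if $\kappa>0$ at distances below $l$ and $\kappa=0$ otherwise.
- It is a *product encoding* if $\Phi(x)=\prod_i\Phi_i(x_i)$ and $n(x)=\prod_i n_i(x_i)$ for independent non-negative encodings of the circle.

Given independent samples $\varphi_1,\dots,\varphi_D$ of $\Phi$, the transform of [1] followed by its inverse maps $f$ to
$$\tilde f(x)=\frac1D\sum_{i=1}^D\frac{\varphi_i(x)}{n(x)}\int_X f(x')\frac{\varphi_i(x')}{n(x')}\,dx'.$$

**Definition 2.** Let $\mathcal F$ be the set of functions on $X$ with $|f|\le1$ and a $1$-Lipschitz gradient. Put
$$B=\sup_{f\in\mathcal F,\,x\in X}|\mathbf E\tilde f(x)-f(x)|,\qquad V=\sup_{f\in\mathcal F,\,x\in X}\operatorname{Var}\tilde f(x).$$
For $\varepsilon>0$ and $0<\eta\le1$, let $D_d^\otimes$, $D_d^+$ and $D_d^\pm$ be the least $D$ for which $B\le\varepsilon$ and $V\le\eta^2$ can be achieved by a product encoding, a non-negative encoding and an arbitrary bipolar encoding, respectively.

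All limits $\varepsilon\to0$ are taken for fixed $d$ and are uniform in $\eta$.

**Proposition 1.** *Put $N=\sup n^{-2}$ and $\bar\kappa(z)=\int_X\kappa(x,x+z)\,dx$.*

(i) *We have $(N-1)/D\le V\le (N/D)\iint|\kappa|$.*

(ii) *The function $\bar\kappa$ is even, continuous and positive definite, with $\int_X\bar\kappa=1$ and $\bar\kappa(0)\le N$. Moreover,*
$$\Big|\int_X g\bar\kappa-g(0)\Big|\le B\qquad\text{for all }g\in\mathcal F.\tag{1}$$

*Proof.* Since $\Phi^2=1$,
$$D\operatorname{Var}\tilde f(x)=n(x)^{-2}\iint f(y)\kappa(y,y')f(y')\,dy\,dy'-(\mathbf E\tilde f(x))^2.$$
This gives the upper bound in (i), and $f=1$ gives the lower bound. The function $\bar\kappa$ is the expected autocorrelation of the bounded function $\Phi/n$, which gives its stated properties. For (1), apply the definition of $B$ to $g(\cdot-x)$ at the point $x$ and average over $x$. ∎

**Example 1.** Cut the circle into $M\ge2$ equal arcs, rotate them uniformly at random, and give them independent random signs. The covariance at distance $t$ is $\max(0,1-Mt)$, as in [1, Example 2]. Binding $d$ copies gives $N=M^d$. The kernel is even and has second moment $d/(6M^2)$, so Taylor's formula gives $B\le d/(12M^2)$.

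We will use two auxiliary functions. For $r>0$, let $q_r$ be the even $C^1$ function with $q_r(0)=0$ whose second derivative is $1$ on $(0,r)$, $-1$ on $(r,2r)$ and $0$ beyond. It is non-decreasing in $|t|$, equals $t^2/2$ for $|t|\le r$, and equals $r^2$ for $|t|\ge2r$.

Let $W$ be a smooth, radial, positive definite function on $\mathbb R^d$ with $0\le W\le W(0)=1$ that is positive exactly on the open unit ball. A normalized self-convolution of a bump function has these properties.

## 3 Optimality among product encodings

In this section, we show that Example 1 is optimal among product encodings. The reason is that no non-negative bipolar kernel on the circle is more concentrated than the triangle of the same height.

**Proposition 2.** *Consider a non-negative encoding with $d=1$, and let $N'\ge\max(N,2)$. Then*
$$\int_{-t}^t\bar\kappa\le 2N't-(N't)^2\qquad\text{for }0\le t\le1/N'.$$
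*The right-hand side is the mass of $[-t,t]$ under the density $N'\max(0,1-N'|z|)$.*

*Proof.* The inequality $uv+vw\le1+uw$ holds on $[-1,1]^3$, since it is multi-affine and holds at the vertices. Apply it to the values of $\Phi/(n\sqrt{N'})$ at $x$, $x+s$ and $x+t$. Taking expectations and averaging over $x$ gives
$$\bar\kappa(s)+\bar\kappa(t-s)\le N'+\bar\kappa(t).$$
Put $I(t)=\int_{-t}^t\bar\kappa$. Integration over $s\in[0,t]$ yields $I(t)\le N't+tI'(t)/2$. This says that $I(t)/t^2-2N'/t$ is non-decreasing. Its value at $t=1/N'$ is at most $-N'^2$, because $I(1/N')\le1$. ∎

**Theorem 1.** *For every $d\geq1$, as $\varepsilon\to0$,*
$$D_d^\otimes=(1+o(1))\,\eta^{-2}\Big(\frac d{12\varepsilon}\Big)^{d/2},$$
*and Example 1 attains this value. In particular, for $d=1$ it is asymptotically optimal among all non-negative encodings.*

*Proof.* For the upper bound, take $M=\lceil\sqrt{d/(12\varepsilon)}\,\rceil$ in Example 1 and use Proposition 1(i).

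For the lower bound, put $r=1/(4\sqrt d)$, $N_i=\sup n_i^{-2}$ and $N_i'=\max(N_i,1/r)$. The function $\sum_iq_r(z_i)$ belongs to $\mathcal F$. By (1) and Proposition 2,
$$B\ge\sum_i\int q_r\bar\kappa_i\ge\sum_i\frac1{12N_i'^2}.$$
If $B\le\varepsilon<r^2/12$, this forces $N_i'=N_i$ for all $i$. Since $N=\prod_iN_i$, the arithmetic–geometric mean inequality gives $\varepsilon\ge dN^{-2/d}/12$. Now apply Proposition 1(i). ∎

## 4 Lower bounds for general encodings

In this section, we drop the product structure and use the positive definiteness of $\bar\kappa$.

### 4.1 The Mellin transform of a kernel

Put $\lambda=d/2$, $\psi=\Gamma'/\Gamma$ and $\rho(y)=1/(y(1-e^{-y}))$. Then $y^{-2}\le\rho(y)\le y^{-2}+y^{-1}$. Integrals in $y$ run over $(0,\infty)$. For $u>0$, the classical formulas for $\Gamma$ give
$$\gamma_u(\tau):=\frac{|\Gamma(u+i\tau)|}{\Gamma(u)}=\prod_{j\ge0}\Big(1+\frac{\tau^2}{(u+j)^2}\Big)^{-1/2}=\exp\Big(-\int(1-\cos\tau y)e^{-uy}\rho\,dy\Big)\tag{2}$$
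and $|\psi^{(j-1)}(u)|=\int y^je^{-uy}\rho\,dy$ for $j=2,3$. In particular, $\gamma_u(\tau)$ increases with $u$, and $u^{-2}\le|\psi''(u)|\le3u^{-2}$ for $u\ge1$.

**Definition 3.** For $-\lambda<\operatorname{Re}\alpha<2\lambda$, let
$$w_\alpha(y)=\frac{\cosh((\alpha-\lambda/2)y)}{\cosh(\lambda y/2)},\qquad \log H(\alpha)=\int(1-w_\alpha(y))\,e^{-\lambda y}\rho(y)\,dy.$$
For $\operatorname{Re}\alpha>0$, put $L_0=\log\Gamma+\log H$ and $\nu_\alpha(y)=e^{-\alpha y}-w_\alpha(y)e^{-\lambda y}$. Define $r_d>0$ by $\pi r_d^2=e^{L_0'(\lambda)}$.

**Proposition 3.** *The function $H$ is holomorphic and invariant under $\alpha\mapsto\lambda-\alpha$, with $H(0)=H(\lambda)=1$. Its logarithm is concave on the real axis. For real $\alpha$ and $\tau$, the following hold.*

(i) *If $0\le\alpha\le\lambda$, then $|H(\alpha+i\tau)|\ge1$. Also $|H(i\tau)|=|H(\lambda+i\tau)|=1/\gamma_\lambda(\tau)$.*

(ii) *If $0\le t<\lambda$ and $-t\le\alpha\le\lambda+t$, then*
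$$|H(\alpha+i\tau)|\le\frac{H(\alpha)}{\gamma_{\lambda-t}(\tau)},\qquad |(\log H)^{(j)}(\alpha+i\tau)|\le|\psi^{(j-1)}(\lambda-t)|\quad(j=2,3).$$

(iii) *If $0<\alpha<2\lambda$, then*
$$\operatorname{Re}L_0(\alpha+i\tau)-L_0(\alpha)=-\int(1-\cos\tau y)\nu_\alpha\rho\,dy,\qquad L_0''(\alpha)=\int y^2\nu_\alpha\rho\,dy.$$
*If also $\alpha\le\lambda$, then $e^{-\alpha y}-e^{-\lambda y}\le\nu_\alpha\le2(e^{-\alpha y}-e^{-\lambda y})$. In particular, $L_0''(\lambda)=0$.*

(iv) *The number $(\log H)'(0)=-(\log H)'(\lambda)$ lies between $\log\frac\pi2$ and $\log\frac\pi2+\frac1\lambda$. Moreover, $r_d^2\ge e^{-2/\lambda}d/\pi^2$.*

(v) *If $\lambda\to\infty$ and $\alpha/\lambda\to1$, then $\lambda^2L_0'''(\alpha)\to-\pi^2/6$.*

*Proof.* The defining integral converges locally uniformly and may be differentiated under the integral sign. We have $\operatorname{Re}w_{\alpha+i\tau}=w_\alpha\cos\tau y$ and $|\partial_\alpha^jw_{\alpha+i\tau}|\le y^jw_\alpha$. Since $\log\cosh$ is $1$-Lipschitz, $w_\alpha\le e^{ty}$ in the range of (ii), and $e^{-(\lambda-\alpha)y}\le w_\alpha\le1$ for $0\le\alpha\le\lambda$. Together with (2), these facts give the opening assertions and (i)–(iii).

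Next, $(\log H)'(0)=\int y\tanh(\lambda y/2)e^{-\lambda y}\rho\,dy$. By Wallis' product,
$$\int_0^\infty\tanh(t/2)\,e^{-t}\,\frac{dt}t=\sum_{j\ge1}(-1)^{j-1}\log\frac{j+1}j=\log\frac\pi2.$$
The bounds on $\rho$ and the inequality $\psi(\lambda)\ge\log\lambda-1/\lambda$ now give (iv).

For (v), differentiate the formula for $L_0''$ and substitute $y=t/\lambda$. By dominated convergence, the limit is $-\int_0^\infty te^{-t}(1+\tanh(t/2))\,dt=-\pi^2/6$. ∎

**Proposition 4.** *Let $k$ be real, continuous, integrable and positive definite on $\mathbb R^d$. The function*
$$\Theta_k(\alpha)=\frac{\Gamma(\lambda)}{\Gamma(\alpha)H(\alpha)}\int k(x)(\pi|x|^2)^{\alpha-\lambda}\,dx$$
*is holomorphic for $0<\operatorname{Re}\alpha<\lambda$ and extends continuously to the closed strip. There $|\Theta_k|\le\max(k(0),\|k\|_1)$, and $|\Theta_k|\le k(0)$ on the line $\operatorname{Re}\alpha=0$.*

*Proof.* Both $k$ and $\hat k\ge0$ are bounded and integrable, and $\int\hat k=k(0)$. Integrate the identity
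$$\int k\,e^{-\pi t|x|^2}dx=t^{-\lambda}\int\hat k\,e^{-\pi|\xi|^2/t}d\xi\tag{3}$$
against $t^{\lambda-\alpha-1}dt$. In the open strip, this gives
$$\Theta_k(\alpha)=\frac{\Gamma(\lambda)}{\Gamma(\lambda-\alpha)H(\alpha)}\int\hat k(\xi)(\pi|\xi|^2)^{-\alpha}\,d\xi.$$
Use the first formula on the right half of the strip and the second on the left half. They give continuity up to the boundary and, by Stirling's formula, the bound $O(e^{2|\operatorname{Im}\alpha|})$. By Proposition 3(i), $|\Theta_k|\le\|k\|_1$ on the right edge and $|\Theta_k|\le k(0)$ on the left edge. The Phragmén–Lindelöf principle completes the proof. ∎

### 4.2 Non-negative kernels

**Definition 4.** Let $\mathcal P_d$ be the set of continuous, non-negative, positive definite functions $k$ on $\mathbb R^d$ with $k(0)=\int k=1$. Put $\mu_d=\inf_{k\in\mathcal P_d}\int|x|^2k$.

**Proposition 5.** *For all $d\ge1$, we have $\mu_d\ge d/\pi^2+cd^{1/3}$.*

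*Proof.* Let $k\in\mathcal P_d$ have a finite second moment, and let $A=\pi|x|^2$, where $x$ is random with density $k$. Then
$$\mathbf EA^{\alpha-\lambda}=\Theta_k(\alpha)\,e^{L_0(\alpha)-L_0(\lambda)}.\tag{4}$$
The function $\Theta_k$ is holomorphic near $\lambda$, equals $1$ at $\lambda$, and is bounded by $1$ in the strip. Therefore
$$\delta:=\Theta_k'(\lambda)=\mathbf E\log A-L_0'(\lambda)\ge0.$$
Jensen's inequality and Proposition 3(iv) give
$$\int|x|^2k\ge e^{\delta}r_d^2\ge e^{\delta-2/\lambda}\,d/\pi^2.\tag{5}$$
Put $b=\lambda^{2/3}$. We claim that $\delta\ge c/b$ for all large $d$, uniformly in $k$.

Let $\theta(t)=\Theta_k(\lambda-t)$, which is positive for $0\le t<\lambda$. Unless $\theta\equiv1$, the Schwarz–Pick lemma for the strip gives
$$\frac{2|\theta'(t)|}{1-\theta(t)^2}\le\frac{\pi}{\lambda\sin(\pi t/\lambda)}.$$
Hence $\frac{1-\theta(t)}{1+\theta(t)}\cot\frac{\pi t}{2\lambda}$ is non-increasing. Its limit at $t=0$ is $\delta\lambda/\pi$. In either case,
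$$0\le1-\theta(t)\le2\delta t\qquad\text{for }0\le t\le\lambda/2.$$

Suppose that $\delta b\to0$ along a sequence with $d\to\infty$. Then $\theta(sb)\to1$ for every $s\ge0$. Put $\Xi=b(\log A-L_0'(\lambda))$. By (4), Taylor's formula and Proposition 3(iii) and (v),
$$\mathbf Ee^{-s\Xi}\to e^{\pi^2s^3/36}\qquad\text{for all }s\ge0.$$
Fix a small $s>0$, and put $Q=e^{-s\Xi}-1$ and $u=\pi^2s^3/36$. By binomial expansion, the limits of $\mathbf EQ^2$ and $\mathbf EQ^3$ are both $6u+O(u^2)$, while the limit of $\mathbf EQ^4$ is $O(u^2)$. For small $u$, this contradicts $(\mathbf EQ^3)^2\le\mathbf EQ^2\,\mathbf EQ^4$. The claim follows.

By (5), the proposition holds for all $d\ge d_0$, where $d_0$ is absolute. Tensor powers give $\mu_{d_0d}\le d_0\mu_d$, so it holds for all $d$ with a smaller $c$. ∎

**Theorem 2.** *For every $d\ge1$ and all sufficiently small $\varepsilon$,*
$$D_d^+\ge\eta^{-2}\Big(\frac d{2\pi^2\varepsilon}\Big)^{d/2}e^{cd^{1/3}}.$$

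*Proof.* Consider a non-negative encoding with $B\le\varepsilon$. The function $k(z)=\bar\kappa(z)W(4z)$ is non-negative and positive definite on $\mathbb R^d$, and $k(0)\le N$.

The function $g(z)=q_{1/4}(|z|)$ on $X$ belongs to $\mathcal F$. It equals $|z|^2/2$ on the support of $k$, and $1-W(4z)=O_d(g(z))$. Thus (1) gives
$$\int|z|^2k\le2\varepsilon,\qquad I:=\int k\ge1-O_d(\varepsilon).$$
With $h^d=I/k(0)$, the function $k(hx)/k(0)$ belongs to $\mathcal P_d$. Hence
$$2\varepsilon\ge\mu_dIh^2\ge\mu_dI^{1+2/d}N^{-2/d}.$$
So $N\ge(1-o(1))(\mu_d/(2\varepsilon))^{d/2}$. Apply Propositions 1(i) and 5. ∎

**Remark 1.** Theorem 1 of [6] gives $\mu_1\approx0.144$, whereas the triangle has second moment $1/6$. Positive definiteness alone therefore cannot prove our Theorem 1.

### 4.3 Kernels of arbitrary sign

The second moment of a signed kernel can vanish, so we need a different test function.

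**Theorem 3.** *There is a sequence $\delta_d\to0$ such that, for every $d$ and all sufficiently small $\varepsilon$,*
$$D_d^\pm\ge\eta^{-2}\Big(\frac{(1-\delta_d)\,d}{4\pi^2\varepsilon}\Big)^{d/2}.$$

*Proof.* Fix $0<\delta<1/8$. Choose a smooth function $\phi$ on $[0,\infty)$ that is constant near $0$, vanishes on $[1,\infty)$, and satisfies $|\phi''|\le1$ and $\phi(0)\ge\frac14-\delta$. A suitable approximation of $\frac14-q_{1/2}$ will do.

Let $\phi^*(\alpha)=\int_0^1\phi(\sqrt a)\,a^{\alpha-1}da$. Integration by parts shows that $\phi^*$ is meromorphic, with a single pole at $0$ of residue $\phi(0)$. It also shows that $\phi^*$ decays faster than any power in vertical strips, and that $|\phi^*(\lambda+i\tau)|\le C_\phi/(\lambda^2+\tau^2)$.

For $\lambda\ge2$, put
$$U(\alpha)=e^{L_0(\lambda)-L_0(\lambda-\alpha)-\alpha L_0'(\lambda)},\qquad F(t)=\frac1{2\pi i}\int_{\operatorname{Re}\alpha=1}\phi^*(\alpha)U(\alpha)\,t^{-2\alpha}\,d\alpha.$$
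As $d\to\infty$, we have $U\to1$ locally uniformly on $|\operatorname{Re}\alpha|\le1$, because $L_0''(\lambda)=0$ and $L_0'''(\lambda-\alpha)=O(\lambda^{-2})$. For real $\alpha\in[-1,1]$, we have $\nu_{\lambda-\alpha}\le e^{-(\lambda-1)y}-e^{-(\lambda+1)y}$. Proposition 3(iii) then gives
$$|U(\alpha+i\tau)|\le U(\alpha)\,\frac{\gamma_{\lambda+1}(\tau)}{\gamma_{\lambda-1}(\tau)}\le U(\alpha)(1+\tau^2).$$
We may therefore shift the contour and subtract the Mellin inversion formula for $\phi$:
$$F(t)-\phi(t)=\frac1{2\pi i}\int_{\operatorname{Re}\alpha=-1}\phi^*(\alpha)(U(\alpha)-1)\,t^{-2\alpha}\,d\alpha.$$
It follows that $F(0)=\phi(0)$ and $F'(0)=0$. Differentiating twice and using dominated convergence gives $\sup_{t>0}|F''-\phi''|\to0$. The original contour shows that $F$ and $F'$ are bounded for $t\ge1$.

Put $f(x)=F(|x|/r_d)$. Then $f$ and $\nabla f$ are bounded. For large $d$, the gradient of $r_d^2f$ is $(1+\delta/2)$-Lipschitz.

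For any $k$ as in Proposition 4, Fubini's theorem gives
$$\int fk=\frac1{2\pi i}\int_{\operatorname{Re}\alpha=1}\phi^*(\alpha)\,\Theta_k(\lambda-\alpha)\,d\alpha.$$
Since $\Theta_k$ is bounded, we can shift this contour to $\operatorname{Re}\alpha=\lambda$. For large $d$, we obtain
$$\Big|\int fk\Big|\le\frac{C_\phi}{2\lambda}\,k(0)\le\delta\,k(0).\tag{6}$$

Now take any bipolar encoding with $B\le\varepsilon$, and define $h$ by $(r_dh)^2(\frac14-2\delta)=(1+2\delta)\varepsilon$. Put
$$k(x)=h^d\bar\kappa(hx)W(4hx),\qquad g(z)=(r_dh)^2f(z/h)W(4z).$$
By the product rule, $g/(1+\delta)\in\mathcal F$ when $h$ is small. Suppose that $Nh^d\le1$. Then $k(0)\le1$, so (1) and (6) give
$$(1+\delta)\varepsilon\ge g(0)-\int_Xg\bar\kappa=(r_dh)^2\Big(\phi(0)-\int fk\Big)\ge(1+2\delta)\varepsilon,$$
a contradiction. Hence $N>h^{-d}$. Since $\delta$ was arbitrary, Propositions 1(i) and 3(iv) prove the theorem. ∎

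## 5 Construction of optimal encodings

In this section, we first construct a nearly extremal kernel on $\mathbb R^d$ and then realize it by a bipolar process.

### 5.1 A nearly extremal kernel

Equality in Proposition 4 suggests the Mellin transform $\Gamma H$. We smooth the corresponding function at the relative scale $\lambda^{-2/3}$ and then remove its negative part by averaging dilations.

**Theorem 4.** *For every $d\ge1$, there is a continuous radial function $K>0$ on $\mathbb R^d$ with*
$$\hat K=K,\qquad K(0)=1,\qquad\int|x|^2K\le\frac d{\pi^2}+Cd^{1/3}.$$
*Moreover, $J=K-\frac12x\cdot\nabla K$ is continuous and positive, with $J(0)=1$ and $\int(1+|x|^2)J<\infty$.*

*Proof.* For bounded $d$, the function $e^{-\pi|x|^2}$ suffices. Let $m$ be a large absolute integer, to be fixed in Steps 2 and 4, and let $\lambda\ge m^3$ be sufficiently large. Put $b=\lambda^{2/3}$ and
$$R(\alpha)=\frac{b(b+\lambda)}{(b+\alpha)(b+\lambda-\alpha)},\qquad Z=\Gamma HR^m,\qquad Y(\alpha)=(1+\alpha)Z(\alpha),\qquad L=\log Z.$$

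*Step 1: a self-dual function.* By Proposition 3(ii) and Stirling's formula, $Y(\alpha+i\tau)=O(|\tau|^{5-2m})$ as $|\tau|\to\infty$, uniformly for $-\frac12\le\alpha\le\lambda+2$. Define
$$k_0(a)=\frac1{2\pi i}\int Z(\alpha)a^{-\alpha}d\alpha,\qquad j_0(a)=k_0(a)-ak_0'(a)=\frac1{2\pi i}\int Y(\alpha)a^{-\alpha}d\alpha,$$
along any vertical line with real part in $(0,\lambda+2]$. Both functions are real and $O(a^{-\lambda-2})$. The pole at $0$ shows that both tend to $1$ as $a\to0$.

Put $K_0(x)=k_0(\pi|x|^2)$ and $J_0(x)=j_0(\pi|x|^2)$. Polar coordinates give
$$I(t):=\int K_0\,e^{-\pi t|x|^2}dx=\frac1{2\pi i\,\Gamma(\lambda)}\int_{\operatorname{Re}\alpha=\lambda/2}\Gamma(\lambda-\alpha)Z(\alpha)\,t^{\alpha-\lambda}d\alpha.$$
The symmetry $\alpha\mapsto\lambda-\alpha$ yields $I(t)=t^{-\lambda}I(1/t)$. By (3), which holds for every integrable function, and uniqueness of Laplace transforms, $\hat K_0=K_0$.

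Concavity of $\log H$ and Proposition 3(iv) give $H(\lambda+1)\le2/\pi$. Hence
$$0<\int|x|^2K_0=\frac{Z(\lambda+1)}{\pi\Gamma(\lambda)}\le\frac d{\pi^2}\Big(\frac b{b-1}\Big)^m.\tag{7}$$

*Step 2: $j_0>0$ on $[e^{L'(m)},e^{L'(\lambda)}]$.* For $m\le\alpha\le\lambda$, let $\Pi$ be the Lebesgue measure on $[\alpha,\lambda]$ plus atoms of mass $m$ at $b+\alpha$ and $b+\lambda-\alpha$. Put
$$S=S(\alpha)=\int u^{-2}\,d\Pi(u)=\frac1\alpha-\frac1\lambda+\frac m{(b+\alpha)^2}+\frac m{(b+\lambda-\alpha)^2}.$$
Proposition 3(iii) gives $S\le L''(\alpha)\le6S$. We also have
$$\alpha^{-2}\le4m^{-1/2}S^{3/2}.\tag{8}$$
For $\alpha\le\lambda/2$, this follows from $S\ge1/(2\alpha)$. For $\alpha\ge\lambda/2$, write $\lambda-\alpha=tb$. Then $\alpha^{-2}\le4b^{-3}$ and $Sb^2\ge t+m(1+t)^{-2}\ge m^{1/3}$, which gives (8).

By (8) and Proposition 3(ii), for all real $\tau$,
$$|L'''(\alpha+i\tau)|\le6\alpha^{-2}+2m^{-1/2}S^{3/2}\le26\,m^{-1/2}S^{3/2}.\tag{9}$$
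Inequality (8) also shows that $\alpha^2S\to\infty$ uniformly as $m\to\infty$. So, for large $m$, we have $u^{-2}\le S/4$ on the support of $\Pi$.

Proposition 3(iii) gives $\nu_\alpha\rho\ge y^{-1}\int_\alpha^\lambda e^{-uy}du$. Using this and then the concavity of the logarithm,
$$\frac{|Z(\alpha+i\tau)|}{Z(\alpha)}\le\exp\Big(-\frac12\int\log\Big(1+\frac{\tau^2}{u^2}\Big)d\Pi(u)\Big)\le\Big(1+\frac{S\tau^2}4\Big)^{-2}.\tag{10}$$

With $\tau=s/\sqrt S$, the value $j_0(e^{L'(\alpha)})$ is a positive multiple of
$$\int_{\mathbb R}\Big(1+\frac{i\tau}{1+\alpha}\Big)e^{L(\alpha+i\tau)-L(\alpha)-i\tau L'(\alpha)}\,ds.$$
Take any sequence of admissible triples $(m,\lambda,\alpha)$ with $m\to\infty$. Along a subsequence, $L''(\alpha)/S\to\omega\in[1,6]$. By (9), (10) and dominated convergence, the integral then tends to $\int e^{-\omega s^2/2}ds>0$. It is therefore positive for all admissible triples once $m$ is large. Since $L'$ is continuous, this proves Step 2.

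*Step 3: $j_0>0$ on $[0,e^{L'(m)}]$.* Fix $m$ and let $\lambda\to\infty$. By Proposition 3(ii) and (iv), $H(\alpha)\to(\pi/2)^\alpha$ for $\operatorname{Re}\alpha\ge-\frac12$. Also $R(\alpha)\to1$, and $L'(m)$ stays bounded.

On the line $\alpha=-\frac12+i\tau$, we have $|H(\alpha)|\le1/\gamma_{\lambda-1/2}(\tau)\le1/\gamma_{5/2}(\tau)$. The recurrence for $\Gamma$ then gives $|Y(\alpha)|\le C/(1+\tau^2)$ for all large $\lambda$. By dominated convergence,
$$j_0(a)=1+\frac1{2\pi i}\int_{\operatorname{Re}\alpha=-1/2}Y(\alpha)a^{-\alpha}d\alpha\ \longrightarrow\ \Big(1+\frac{2a}\pi\Big)e^{-2a/\pi},$$
uniformly on bounded intervals. This proves Step 3 for large $\lambda$.

*Step 4: the tail.* Put $\sigma=\sqrt{S(\lambda)}$ and $y_0=L'(\lambda)$. Then $L''(\lambda)=\sigma^2$ and $m\le\sigma^2b^2\le2m$. Define
$$g(v)=\frac{\sigma\,j_0(e^{y_0+\sigma v})\,e^{(\lambda+2)(y_0+\sigma v)}}{Y(\lambda+2)}=\frac1{2\pi}\int\chi(s)e^{-isv}ds,$$
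where
$$\chi(s)=\frac{Y(\lambda+2+is/\sigma)}{Y(\lambda+2)}\,e^{-isy_0/\sigma}.$$
The following estimates hold as $m\to\infty$, uniformly in $\lambda\ge m^3$.

By Proposition 3(ii), $|(\log Y)'''|\le3m/b^3$ for $\lambda\le\operatorname{Re}\alpha\le\lambda+2$. Hence $(\log Y)''=\sigma^2(1+o(1))$ on $[\lambda,\lambda+2]$, and
$$(\log Y)'(\lambda+2)-y_0=O(\lambda^{-1}+\sigma^2)=o(\sigma).$$
Thus $\ell=\log\chi$ satisfies
$$\ell(0)=0,\qquad\ell'(0)\to0,\qquad\ell''(0)\to-1,\qquad\sup|\ell'''|\le3m^{-1/2}.$$

With $\tau=s/\sigma$, Proposition 3(ii) and (2) give
$$|\chi(s)|\le\frac{\gamma_{\lambda+2}(\tau)}{\gamma_{\lambda-2}(\tau)}\Big(1+\frac{\tau^2}{b^2}\Big)^{(1-m)/2}\le\Big(1+\frac{s^2}{2m}\Big)^{(5-m)/2}\le\Big(1+\frac{s^2}{40}\Big)^{-5}.$$
Since $\chi'''=\chi\,(\ell'''+3\ell'\ell''+\ell'^3)$, we also have $|\chi'''(s)|\le C(1+s^2)^{-2}$. So $\chi$ and $\chi'''$ converge in $L^1$ to $e^{-s^2/2}$ and its third derivative. Writing $g_0$ for the standard normal density, we obtain
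$$|g(v)-g_0(v)|\le\epsilon_m(1+|v|)^{-3},\qquad\epsilon_m\to0.\tag{11}$$

We claim that, for $m$ large and then $\lambda$ large,
$$\int_0^\infty g(v-t)(1+t)^{-3}dt>0\qquad\text{for all }v\in\mathbb R.\tag{12}$$
For $v\le0$, the integrand is positive by Steps 2 and 3. For $v>0$, the function $g_0$ contributes at least $c(1+v)^{-3}$, from $t\in[v,v+1]$. The error in (11) contributes at most $C\epsilon_m(1+v)^{-3}$, since either $t\ge v/2$ or $|v-t|\ge v/2$. This proves (12), and we now fix $m$.

*Step 5: averaging dilations.* Let $p$ be the probability density on $(0,\infty)$ proportional to $(1+t)^{-3}e^{-2\sigma t}$. Put $p_0=\int e^{-\lambda\sigma t}p(t)\,dt$ and
$$Tf(x)=\int_0^\infty e^{-\lambda\sigma t}f(e^{-\sigma t/2}x)\,p(t)\,dt,\qquad T'f(x)=\int_0^\infty f(e^{\sigma t/2}x)\,p(t)\,dt.$$
These operators preserve positivity and commute with each other and with $x\cdot\nabla$. The Fourier transform interchanges them. Hence $K=p_0^{-1}T'TK_0$ is self-dual, $J=p_0^{-1}T'TJ_0$, and $K(0)=J(0)=1$.

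At $\pi|x|^2=e^{y_0+\sigma v}$, the value $TJ_0(x)$ is a positive multiple of the integral in (12). So $J>0$. This says that $K(x)/|x|^2$ decreases strictly along rays. As it tends to zero, $K>0$.

Finally, $T'/p_0$ multiplies second moments by a positive factor at most $1$, and $T$ multiplies them by
$$\int_0^\infty e^{\sigma t}p(t)\,dt\le\frac{\int_0^\infty(1+t)^{-3}dt}{\int_0^\infty(1-2\sigma t)(1+t)^{-3}dt}=\frac1{1-2\sigma}.$$
Thus $J$ has a finite second moment. Since $\sigma=O(1/b)$, inequality (7) gives $\int|x|^2K\le(1+C/b)\,d/\pi^2$. ∎

### 5.2 From kernels to bipolar encodings

We use random Fourier features [11] with random thresholds [12]. Letting the threshold vary on a fine grid preserves the shape of the kernel, at the cost of a factor two in dimensionality.

**Proposition 6.** *Let $k$ be real, continuous and positive definite, with $\int(1+|x|^2)|k|<\infty$ and $\int k=1$. Let $\beta>0$ be such that $|\int gk|\le\beta$ whenever $g(0)=0$, $\nabla g(0)=0$ and $\nabla g$ is $1$-Lipschitz. Then, as $\varepsilon\to0$, a bipolar encoding achieves $B\le\varepsilon$ and $V\le\eta^2$ with*
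$$D\le\big(2k(0)\|k\|_1+o(1)\big)\,\eta^{-2}(\beta/\varepsilon)^{d/2}.$$
*It is stationary and zero-centered. If $k>0$, it has a length scale.*

*Proof.* For small $h>0$, put $l=\sqrt h$ and $P_h(z)=k(z/h)W(z/l)/k(0)$. As a function on $X$, it has non-negative Fourier coefficients with sum $1$. Draw $\xi\in\mathbb Z^d$ with these probabilities, draw a uniform phase $\vartheta$, and put $\Psi(x)=\cos(2\pi\xi\cdot x+\vartheta)$. Then $\mathbf E[\Psi(x)\Psi(x+z)]=P_h(z)/2$.

Independently, divide $X$ into a uniformly shifted grid of cubes of side $1/\lceil h^{-2}\rceil$. Give each cube an independent threshold, uniform on $[-1,1]$. Let $\Phi(x)=1$ if $\Psi(x)$ exceeds the threshold of its cube, and $\Phi(x)=-1$ otherwise.

Condition on $\Psi$ and the grid. For points in different cubes, $\Phi(x)\Phi(x')$ has mean $\Psi(x)\Psi(x')$. For points in the same cube, it has mean $1-|\Psi(x)-\Psi(x')|\ge\Psi(x)\Psi(x')$. Hence
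$$\mathbf E[\Phi(x)\Phi(x+z)]=\tfrac12P_h(z)+e_h(z),$$
where $0\le e_h\le2$ and $e_h(z)=0$ for $|z|>\sqrt d\,h^2$. If $k>0$, this covariance is positive for $|z|<l$ and zero otherwise.

Its integral is $(1+o(1))h^d/(2k(0))$, and we take this number as $n^2$. The rescaled kernels $h^d\bar\kappa(hx)$, restricted to one period, converge to $k$ in $L^1((1+|x|^2)dx)$.

For $f\in\mathcal F$ and $x_0\in X$, apply the hypothesis to
$$g(x)=h^{-2}\big(f(x_0+hx)-f(x_0)-hx\cdot\nabla f(x_0)\big).$$
Since the kernels are even and $|g(x)|\le|x|^2/2$, we get $B\le(\beta+o(1))h^2$. Proposition 1(i) gives $DV\le(2k(0)\|k\|_1+o(1))h^{-d}$. Choose $h^2=(1-o(1))\varepsilon/\beta$. ∎

We can now state the main result.

**Theorem 5.** *For every $d\ge1$, all $\varepsilon\le\varepsilon_0(d)$ and all $0<\eta\le1$,*
$$\Big(\frac{\pi^2}6\Big)^{d/2}e^{-Cd^{1/3}}\le\frac{D_d^\otimes}{D_d^+}\le\Big(\frac{\pi^2}6\Big)^{d/2}e^{-cd^{1/3}}.$$
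*The saving on the left is achieved by encodings with a length scale. For the same range of $\varepsilon$ and $\eta$, as $d\to\infty$,*
$$\Big(\frac{\pi^2}3\Big)^{d/2}e^{-Cd^{1/3}}\le\frac{D_d^\otimes}{D_d^\pm}\le\Big(\frac{\pi^2}3\Big)^{d/2}e^{o(d)}.$$

*Proof.* The right-hand inequalities follow from Theorems 1–3.

Let $K$ and $J$ be as in Theorem 4, and put $\mu=\int|x|^2K$. Proposition 6 applies to $k=K$ with $\beta=\mu/2$. Together with Theorem 1, this gives the first left-hand inequality.

For the second, take the positive definite function
$$k=\hat J=K+\tfrac12\operatorname{div}(xK)=(\lambda+2)K-J.$$
This is the jackknife correction of $K$ known from kernel smoothing [13]. It satisfies $\int k=1$, $k(0)=\lambda+1$ and $\|k\|_1\le d+3$. For $g$ as in Proposition 6, integration by parts gives $\int gk=\int(g-\frac12x\cdot\nabla g)K$. Furthermore,
$$\Big|g(x)-\tfrac12x\cdot\nabla g(x)\Big|=\Big|\int_0^1\big(\tfrac12-t\big)\frac{d^2}{dt^2}g(tx)\,dt\Big|\le\frac{|x|^2}4.$$
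So Proposition 6 applies with $\beta=\mu/4$. The prefactor is at most $(d+2)(d+3)+o(1)$ and is absorbed in $e^{Cd^{1/3}}$. ∎

**Example 2.** The first upper bound holds in every dimension. At high accuracy, no bipolar encoding with a length scale improves on Example 1 by more than a factor $1.65$ for $d=2$, $2.11$ for $d=3$, or $12.1$ for $d=10$.

## 6 Connections with other transforms

In this section, we relate the optimal kernel to the fuzzy transform and to the Fourier transform.

### 6.1 The fuzzy transform

A fuzzy transform [14] followed by its inverse has the kernel $\sum_sA_s(x)A_s(x')/\int A_s$, where the $A_s\ge0$ form a partition of unity. Averages of such kernels have the form
$$\kappa(x,x')=\int p_s(x)p_s(x')\,d\omega(s),\tag{13}$$
with probability densities $p_s$ and a probability measure $\omega$. This covers Example 1 and every other encoding that gives independent signs to the cells of a randomly shifted lattice tiling. Such kernels remain exponentially far from optimal.

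**Proposition 7.** *If a bipolar encoding has the kernel (13), with each $p_s$ supported in a ball of radius $1/8$, then $N\ge(d/(2\pi eB))^{d/2}$.*

*Proof.* Let $v_s$ be the total variance of $p_s$. Inequality (1) with $g=q_{1/4}(|\cdot|)$ gives $B\ge\int v_s\,d\omega$. The entropy of $p_s$ is at least $-\log\int p_s^2$ and at most $\frac d2\log(2\pi ev_s/d)$. Hence $v_s\ge\frac d{2\pi e}(\int p_s^2)^{-2/d}$. Since $\iint p_s^2\,dx\,d\omega=\bar\kappa(0)\le N$, Jensen's inequality completes the proof. ∎

In the notation of Section 1.1, these kernels have $a\le2\pi e\approx17.08$, whereas the optimal non-negative kernels have $a=2\pi^2\approx19.74$.

### 6.2 The Fourier transform

The class $\mathcal P_d$ is invariant under the Fourier transform, and $K$ is self-dual. Proposition 5 and Theorem 4 therefore give
$$\mu_d=\frac d{\pi^2}+\Theta(d^{1/3}),\qquad\inf_{k\in\mathcal P_d}\int|x|^2k\cdot\int|\xi|^2\hat k=\Big(\frac d{\pi^2}+\Theta(d^{1/3})\Big)^2.$$
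The second formula determines, for large $d$, the total-variance analogue of Laue's constant [6, 7].

## 7 Conclusion

We determined how far the bipolar encodings of the hyperdimensional transform can be improved. The triangular encoding is optimal among non-negative encodings of one variable, and binding its copies is optimal among their products. A joint encoding saves a factor $\pi/\sqrt6\approx1.28$ per variable in the limit of many variables. Negative similarities raise this to $\pi/\sqrt3\approx1.81$, and no bipolar encoding does better.

These results concern periodic functions, high accuracy, and the inverse transform of [1]. They do not cover encodings with random amplitudes or decoding by regression. We have not determined the coefficient of $d^{1/3}$, or the exact optimum for any fixed $d\ge2$.
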